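# A Short Proof of Brezis' Smoothing Theorem for Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

Let $\varphi$ be a convex lower semicontinuous function on a real Hilbert space, with minimum $0$. Brezis [4, Theorem 22] showed that $u'+\partial\varphi(u)\ni f$ has a unique solution with $\sqrt t\,u'\in L^2$, for every $f\in L^2$ and every initial value in the closure of the domain of $\varphi$. We give a short, self-contained proof of this theorem, with the same constants. It uses no regularized or discretized equation, no resolvent, no maximal monotonicity and no chain rule for $\varphi(u(t))$.

For initial data of finite energy we solve a variational inequality on one ball of $H^1(0,T;H)$. Comparing the solution with its own time translate shows that it does not touch the boundary of the ball, so it solves the equation. The smoothing effect follows by averaging the resulting estimate over the initial time. A last section, which the main proof does not need, recovers the pointwise statements of [4, Theorem 23] for absolutely continuous $f$.

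## I. Evolution equations governed by a subdifferential.

Throughout, $H$ is a real Hilbert space, not necessarily separable, and $\varphi:H\to[0,+\infty]$ is convex and lower semicontinuous (l.s.c.), with $\operatorname{Min}\varphi=0$. We write
$$D(\varphi)=\{\varphi<+\infty\},\qquad K=\{\varphi=0\},\qquad A=\partial\varphi .$$
A *solution* on $[a,b]$ of
$$u'+Au\ni f \tag{1}$$
is a function $u\in C([a,b];H)$, absolutely continuous on compact subintervals of $(a,b)$, which satisfies (1) a.e. By the definition of the subdifferential, (1) holds at $t$ exactly when
$$\varphi(u(t))+\big(u'(t)-f(t),\,u(t)-z\big)\le\varphi(z)\qquad\forall z\in D(\varphi). \tag{2}$$

**Theorem 1** (Brezis). *Let $u_0\in\overline{D(\varphi)}$ and $f\in L^2(0,T;H)$. Then* (1) *has exactly one solution on $[0,T]$ with $u(0)=u_0$. It satisfies $u(t)\in D(A)$ a.e. and $\sqrt t\,u'\in L^2(0,T;H)$. Moreover, for every $\delta\in(0,T]$,*
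$$\Big(\int_0^T\min(t,\delta)\,|u'|^2dt\Big)^{1/2}\le\Big(\int_0^T\min(t,\delta)\,|f|^2dt\Big)^{1/2}+\frac1{\sqrt2}\Big(\operatorname{dist}(u_0,K)+\int_0^\delta|f|\,dt\Big). \tag{3}$$

**Remark.** Inequality (3) contains both estimates of [4, Theorem 22]. For $\delta=T$ it reads
$$\Big(\int_0^T t\,|u'|^2dt\Big)^{1/2}\le\Big(\int_0^T t\,|f|^2dt\Big)^{1/2}+\frac1{\sqrt2}\int_0^T|f|\,dt+\frac1{\sqrt2}\operatorname{dist}(u_0,K). \tag{4}$$
For $\delta<T$, division by $\sqrt\delta$ gives
$$\Big(\int_\delta^T|u'|^2dt\Big)^{1/2}\le\Big(\int_0^T|f|^2dt\Big)^{1/2}+\frac1{\sqrt{2\delta}}\int_0^\delta|f|\,dt+\frac1{\sqrt{2\delta}}\operatorname{dist}(u_0,K).$$

We take for granted only the elementary theory of $H$-valued integrable and absolutely continuous functions, and the weak compactness of bounded closed convex sets in a Hilbert space. Uniqueness comes from the usual comparison principle.

**Lemma 1.** *If $u,\hat u$ are solutions on $[a,b]$ with integrable right-hand sides $f,\hat f$, then*
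$$|u(t)-\hat u(t)|\le|u(a)-\hat u(a)|+\int_a^t|f-\hat f|\,ds\qquad\forall t\in[a,b].$$

**Proof of Lemma 1.** Put $y=|u-\hat u|$. Adding (2) for $u$, with $z=\hat u(t)$, to (2) for $\hat u$, with $z=u(t)$, gives $yy'\le|f-\hat f|\,y$ a.e. At a zero of $y$ in $(a,b)$ the derivative vanishes whenever it exists. Hence $y'\le|f-\hat f|$ a.e. Integrate, using the continuity of $y$ at the endpoints. ∎

## II. Initial data of finite energy.

In this section $\|\cdot\|$ is the norm of $L^2(0,T;H)$.

**Theorem 2.** *Let $u_0\in D(\varphi)$ and $f\in L^2(0,T;H)$. Then* (1) *has a solution $u\in H^1(0,T;H)$ with $u(0)=u_0$ and*
$$\|u'\|\le\|f\|+\varphi(u_0)^{1/2}. \tag{5}$$

We need an elementary case of Ky Fan's inequality [7], which we prove.

**Lemma 2.** *Let $B$ be a bounded closed convex subset of a Hilbert space, and let $D\subset B$ be convex and nonempty. Let $L:B\times D\to(-\infty,+\infty]$. Suppose that, for each $w\in D$, the function $L(\cdot,w)$ is convex and l.s.c., the function $L(w,\cdot)$ is finite and concave, and $L(w,w)=0$. Then some $u\in B$ satisfies $L(u,v)\le0$ for all $v\in D$.*

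**Proof of Lemma 2.** The sets $\{u\in B;\ L(u,v)\le0\}$ are weakly compact, so it suffices to treat finitely many points $v_1,\dots,v_n\in D$. The function $G=\sum_i\big(L(\cdot,v_i)^+\big)^2$ is convex, l.s.c. and finite on $D$. Let $u$ minimize it on $B$, and put $a_i=L(u,v_i)\in\mathbb R$.

Suppose that $p=\sum a_i^+>0$. Set $w=p^{-1}\sum a_i^+v_i\in D$ and $b_i=L(w,v_i)$. By convexity, for $0\le\theta\le1$,
$$G(u)\le G\big(u+\theta(w-u)\big)\le\sum_i\big((a_i+\theta(b_i-a_i))^+\big)^2,$$
with equality at $\theta=0$. The derivative of the last expression at $\theta=0$ is therefore nonnegative. Together with concavity, this gives
$$0<\sum(a_i^+)^2\le\sum a_i^+b_i\le p\,L(w,w)=0,$$
which is absurd. So every $a_i\le0$. ∎

**Proof of Theorem 2.** Fix $R>\|f\|+\varphi(u_0)^{1/2}$. Let $\Phi(v)=\int_0^T\varphi(v)\,dt$ and
$$B=\{v\in H^1(0,T;H);\ v(0)=u_0,\ \|v'\|\le R\},\qquad D=\{v\in B;\ \Phi(v)<+\infty\},$$
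$$L(u,v)=\Phi(u)-\Phi(v)+\int_0^T(u'-f,\,u-v)\,dt .$$
The constant function $u_0$ lies in $D$. The function $\Phi$ is convex, and it is l.s.c. by Fatou's lemma. On $B$, the term $\int_0^T(u',u)\,dt=\frac12|u(T)|^2-\frac12|u_0|^2$ is convex and continuous. The other terms of $L$ are continuous and affine in $u$, and $L$ is concave in $v$. Lemma 2 thus provides $u\in B$ with
$$\Phi(u)+\int_0^T(u'-f,\,u-v)\,dt\le\Phi(v)\qquad\forall v\in D. \tag{6}$$
In particular $\Phi(u)<+\infty$. We make two choices of $v$.

*The time translate.* Extend $u$ by $u_0$ for $t<0$, and let $u_h(t)=u(t-h)$ for $0<h<T$. Then $u_h(0)=u_0$ and $\|u_h'\|\le\|u'\|$. Since $\varphi\ge0$, we also have
$$\Phi(u_h)\le\Phi(u)+h\,\varphi(u_0). \tag{7}$$
Thus $u_h\in D$, and (6) gives
$$\int_0^T\Big(u'-f,\ \frac{u-u_h}{h}\Big)dt\le\varphi(u_0).$$
As $h\to0$, the quotient tends to $u'$ in $L^2$. Hence $\|u'\|^2\le\|f\|\,\|u'\|+\varphi(u_0)$, which implies (5). In particular $\|u'\|<R$.

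*Local variations.* Let $z\in D(\varphi)$ and $0\le\eta\in C_c^1(0,T)$. Since $\|u'\|<R$, the function $v=u+\theta\eta\,(z-u)$ lies in $B$ for small $\theta>0$. When $\theta\eta\le1$, convexity gives $\varphi(v)\le\varphi(u)+\theta\eta\,(\varphi(z)-\varphi(u))$. So $v\in D$, and (6) yields
$$\int_0^T\eta\,\big[\varphi(u)+(u'-f,\,u-z)-\varphi(z)\big]\,dt\le0 .$$
As $\eta$ is arbitrary, the bracket is nonpositive at each of its Lebesgue points. Almost every $t$ is a Lebesgue point of both $u'-f$ and $\varphi(u)+(u'-f,u)$. Such a $t$ is a Lebesgue point of the bracket for all $z$ at once, so (2) holds there. ∎

**Comments.** Theorem 2 is the case $\varphi\ge0$ of [4, Corollary 20], where it is derived from perturbation and surjectivity theorems for maximal monotone operators. Inequality (7) is the counterpart for translations of inequality (30) in [4], which concerns the resolvent of $d/dt$.

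The formulation (6) is of the type introduced by Lions and Stampacchia [12]. Imposing an artificial bound on the derivative, and removing it by comparison with translates, is the idea of the Hilbert–Haar method for elliptic problems; see Hartman and Stampacchia [11]. Here that idea is applied in the time variable, with an $L^2$ bound. Neither Lemma 2 nor its proof is claimed as new: the finite step is a least squares argument for the theorem of Fan, Glicksberg and Hoffman [8] on convex inequalities.

## III. The smoothing effect.

**Proof of Theorem 1.** Choose $u_{0n}\in D(\varphi)$ with $u_{0n}\to u_0$, and let $u_n$ be the solutions given by Theorem 2. By Lemma 1 they converge uniformly to some $u\in C([0,T];H)$ with $u(0)=u_0$.

*Estimate I.* Let $v_0\in K$ and $m(t)=|u_{0n}-v_0|+\int_0^t|f|\,ds$. The constant $v_0$ is a solution with right-hand side $0$, so $|u_n-v_0|\le m$ by Lemma 1. Taking $z=v_0$ in (2), we get
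$$\varphi(u_n)+\tfrac12\big(|u_n-v_0|^2\big)'\le|f|\,m=\tfrac12(m^2)',$$
whence $\int_0^\delta\varphi(u_n)\,dt\le\frac12m(\delta)^2$. Fatou's lemma and the infimum over $v_0$ give
$$\int_0^\delta\varphi(u(s))\,ds\le\frac12\Big(\operatorname{dist}(u_0,K)+\int_0^\delta|f|\,dt\Big)^2\qquad\forall\delta\in(0,T]. \tag{8}$$

*Estimate II.* By (8), $u(s)\in D(\varphi)$ for almost every $s\in(0,T)$. For such an $s$, Theorem 2 gives a solution $w$ on $[s,T]$ with $w(s)=u(s)$. By Lemma 1,
$$|u_n(t)-w(t)|\le|u_n(s)-u(s)|\to0,$$
so $u=w$ on $[s,T]$. Since $s$ can be arbitrarily small, $u$ is a solution on $[0,T]$. In particular $u(t)\in D(A)$ a.e. Furthermore, (5) gives
$$\Big(\int_s^T|u'|^2dt\Big)^{1/2}\le\Big(\int_s^T|f|^2dt\Big)^{1/2}+\varphi(u(s))^{1/2}\qquad\text{for a.e. }s.$$
Take the $L^2(0,\delta)$ norm of both sides with respect to $s$. The triangle inequality, estimate (8) and the identity
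$$\int_0^\delta\!\!\int_s^T|g(t)|^2\,dt\,ds=\int_0^T\min(t,\delta)\,|g(t)|^2\,dt$$
yield (3). Uniqueness follows from Lemma 1. ∎

**Remark.** Existence, uniqueness and $\sqrt t\,u'\in L^2$ extend to every convex l.s.c. $\varphi:H\to(-\infty,+\infty]$ with $\varphi\not\equiv+\infty$. Indeed, subtracting an affine function from $\varphi$ only shifts $f$ by a constant. Subtracting an affine minorant makes $\varphi\ge0$, which suffices for the proof of Theorem 2. That theorem shows that $\partial\varphi$ is nonempty at some point. Subtracting a supporting affine function at that point makes $\operatorname{Min}\varphi=0$.

**Comments.** Estimate I is the energy estimate of [4]. Restarting from a time of finite energy is also a familiar device; compare the proof of Théorème 3.6 in [5]. Here it identifies the limit and gives the weighted estimate in one step, so that no derivative has to be passed to the limit.

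The earlier proofs known to us take one of three routes.

1. *Maximal monotone operators.* The proof in [4] uses the resolvent, the differentiability of the Moreau envelope and the solution of the Yosida equation. It obtains the weighted estimate by multiplying by $tu'$, following a suggestion of Lax, and then removes the regularization. The proofs in [5] and in the appendix of [2] rest on the existence theory for general maximal monotone operators and on a chain rule for $\varphi(u(t))$.

2. *Other approximate equations.* The implicit Euler scheme [1], [14] and elliptic regularization [13] require one to solve a family of auxiliary problems, estimate them uniformly, prove convergence and identify the limit. Section II replaces these steps by one application of Lemma 2 and two test functions.

3. *Global variational principles.* These are closest to Section II. The Brezis–Ekeland principle [6] involves the conjugate $\varphi^*$, and its difficulty lies in showing that the minimum is zero. Auchmuty [3] did this by a saddle point argument under growth conditions, and Ghoussoub and Tzou [10] by self-duality. Ghoussoub [9] applied Ky Fan's inequality to self-dual functionals. Pinzi, Riva and Savaré [15] treat coercive, possibly nonconvex energies by a minimax theorem in spaces of measures. The ball $B$ makes duality, growth conditions and coercivity unnecessary in the present setting.

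We know of no earlier proof based on the invariance of $B$ under time translation. The argument depends on the potential $\varphi$, and we make no claim about general maximal monotone operators.

## IV. Absolutely continuous right-hand sides.

In [4], the next result is deduced from Theorem 1 and the existence theorem for general maximal monotone operators. Lemma 1 can replace the latter. We write $C^0$ for the element of least norm of a nonempty closed convex set $C$.

**Theorem 3** (Brezis). *In Theorem 1, suppose that $f$ is absolutely continuous on $[0,T]$. Then $u(t)\in D(A)$ for all $t\in(0,T]$, and $t\,u'\in L^\infty(0,T;H)$. At every $t\in(0,T)$ the right derivative of $u$ exists and satisfies*
$$\frac{d^+u}{dt}(t)+\big(Au(t)-f(t)\big)^0=0,$$
$$\Big|\frac{d^+u}{dt}(t)\Big|\le\int_0^t\frac{s^2}{t^2}|f'|\,ds+\frac{\sqrt2}{t}\Big(\int_0^ts\,|f|^2ds\Big)^{1/2}+\frac1t\int_0^t|f|\,ds+\frac1t\operatorname{dist}(u_0,K). \tag{9}$$

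**Proof of Theorem 3.** Put $q_h(t)=(u(t+h)-u(t))/h$ and $\ell(t)=\limsup_{h\downarrow0}|q_h(t)|$. For $0<s<t<t+h<T$, Lemma 1 applied to $u(\cdot+h)$ and $u$ gives
$$|q_h(t)|\le|q_h(s)|+\int_s^{t+h}|f'|\,dr .$$
Hence $\ell(t)\le|u'(s)|+\int_s^t|f'|\,dr$ for almost every $s\in(0,t)$. As in [4], multiply by $s$, integrate over $(0,t)$ and use the Cauchy–Schwarz inequality:
$$\frac{t^2}2\,\ell(t)\le\frac t{\sqrt2}\Big(\int_0^ts\,|u'|^2ds\Big)^{1/2}+\frac12\int_0^ts^2|f'|\,ds .$$
By (4) on $[0,t]$, the right side of (9) bounds $\ell(t)$. Thus $t\,u'\in L^\infty$, and $u$ is Lipschitz on each $[\varepsilon,T]$, $\varepsilon>0$.

Fix $t\in(0,T]$. Let $h\to0$ through positive values if $t<T$, and through negative values if $t=T$. Average (2) over the interval between $t$ and $t+h$. Since $u'$ is essentially bounded near $t$, the functions $u$ and $f$ are continuous, and $\varphi$ is l.s.c., every weak cluster point $q$ of the bounded family $q_h(t)$ satisfies
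$$\varphi(u(t))+\big(q-f(t),\,u(t)-z\big)\le\varphi(z)\qquad\forall z\in D(\varphi).$$
So $q$ belongs to the closed convex set $C=f(t)-Au(t)$. In particular $u(t)\in D(A)$.

Finally let $t<T$. The constant $u(t)$ is a solution with constant right-hand side $f(t)-C^0$. By Lemma 1,
$$|q_h(t)|\le\frac1h\int_t^{t+h}|f(r)-f(t)+C^0|\,dr\longrightarrow|C^0| .$$
Every weak cluster point therefore lies in $C$ and has norm at most $|C^0|$, so it equals $C^0$. Thus $q_h(t)\to C^0$ weakly, and the bound on the norms makes the convergence strong. Since $C^0=-(Au(t)-f(t))^0$ and $\ell(t)=|C^0|$, the proof is complete. ∎
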